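# Rigidity of linear Bayes predictors with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for linear models with missing covariates usually assume that the Bayes predictor is linear on each missing pattern. Gaussian covariates and independent covariates are known to have this property. We ask what else does. Under missing at random mechanisms, and for almost every covariance matrix in dimension $d\ge4$, we prove that linearity forces the covariates to have the moments of an elliptical distribution up to order $2d-3$. This order cannot be improved for any covariance matrix. If linearity is required under all Gaussian self-masking mechanisms, the two known examples and their products are the only ones with a density. Finally, when correlations are spread over many variables, we bound the approximation error of pattern-by-pattern linear predictors from below, uniformly in the dimension, by the non-normality of the individual covariates.

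## 1 Introduction

A predictor trained on incomplete records will usually be applied to incomplete records too. Even when the response is linear in the complete covariates, the optimal rule then consists of $2^d$ regression functions, one per missing pattern. These depend on the covariate distribution and on the missingness mechanism (Rubin, 1976).

A convenient hypothesis is that all these functions are linear. Ayme, Boyer, Dieuleveut and Scornet (2022) list scenarios in which it holds. They bound the excess risk of a pattern-by-pattern least-squares estimator by an estimation term plus an approximation error $A_{\mathcal F_b}$, and they impose $A_{\mathcal F_b}=0$ in their minimax analysis. We study the converse question: *what does linearity imply about the covariates, and how large is $A_{\mathcal F_b}$ otherwise?*

**Related work.** Sufficient conditions for linearity, and an example where it fails, are given by Le Morvan et al. (2020a,b) and Ayme et al. (2022).

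In probability, linearity of the regressions on *all linear combinations* characterizes elliptical laws (Hardin, 1982; Eaton, 1986). Missing values only involve regressions on *subsets of coordinates*, a much weaker condition related to harnesses (Hammersley, 1967). It has mostly been studied together with assumptions on conditional variances. These can characterize infinite Gaussian sequences (Bryc and Plucińska, 1985; see also Bryc, 1995, 2001), while in finite dimension one gets counterexamples by perturbing a Gaussian density (Arnold and Wesołowski, 1997). Our main result assumes nothing on conditional variances and finds the exact order of rigidity in each dimension.

On the quantitative side, regressions on most *low-dimensional* projections are nearly linear (Hall and Li, 1993; Steinberger and Leeb, 2018). We reach the opposite conclusion when a constant fraction of the coordinates is observed. Barnes and Dytso (2025) show that a nearly linear posterior mean forces a nearly Gaussian prior under additive Gaussian noise. No such noise is assumed in our covariates.

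**Contributions.** We first reduce linearity of the Bayes predictor to $d$ identities (Section 2), and solve them completely under Gaussian self-masking (Section 3). We then prove that linearity generically forces elliptical moments up to order $2d-3$, and no further (Section 4). Last, we establish a dimension-free lower bound on $A_{\mathcal F_b}$ in the Bernoulli model (Section 5). Proofs are deferred to the appendices.

**Notations.** We write $[d]=\{1,\dots,d\}$, $(e_j)$ for the canonical basis, and $x_{-j}$ for $x$ without its $j$th coordinate. The Euclidean, Frobenius and $L^2$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. The symbol $\lesssim$ hides a universal constant.

## 2 Missing mechanisms and their consequence on linearity

### 2.1 Setting

Let $X\in\mathbb R^d$, $d\ge2$, be centered with invertible covariance $\Sigma$. Put $\Omega=\Sigma^{-1}$ and $\xi=\Omega X$. Then $\xi_j/\Omega_{jj}$ is the least-squares residual of $X_j$ on $X_{-j}$. The pattern $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, and one observes $Z=(X_{\mathrm{obs}(M)},M)$.

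**Assumption 1 (Linear model).** $Y=\beta_0+\langle\beta,X\rangle+\varepsilon$, where no $\beta_j$, $j\in[d]$, is zero, and $\varepsilon$ is centered and independent of $(X,M)$.

The Bayes predictor is $f^\star(Z)=\mathbb E[Y\mid Z]$. Let $\mathcal F_b$ be the space of predictors that are affine on each pattern, and
$$A_{\mathcal F_b}=\min_{f\in\mathcal F_b}\mathbb E\big[(f(Z)-f^\star(Z))^2\big].$$

### 2.2 Data scenarios

**Assumption 2 (Missing at random).** For each $m$, $\mathbb P(M=m\mid X)$ depends only on $X_{\mathrm{obs}(m)}$. Moreover, $\mathbb P(M=e_j\mid X)>0$ almost surely for each $j$.

This holds, for instance, if entries are deleted independently of $X$ and of each other, with probabilities in $(0,1)$.

**Assumption 3 (Self-masking).** Given $X$, the $M_j$ are independent, with $\mathbb P(M_j=1\mid X)=g_j(X_j)\in(0,1)$.

Self-masking is called *Gaussian* when $g_j(x)\propto\exp(\theta_jx-\lambda_jx^2/2)$, with $\theta_j\in\mathbb R$ and $\lambda_j>0$.

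### 2.3 Linear regressions

**Definition 2.1.** A law has *linear regressions* if $\mathbb E[X\mid X_S]$ is affine in $X_S$ for every $S\subset[d]$.

**Proposition 2.2.** The vector $X$ has linear regressions if and only if
$$\mathbb E[\xi_j\mid X_{-j}]=0\quad\text{for all }j\in[d].\tag{1}$$
Under Assumptions 1 and 2, $A_{\mathcal F_b}=0$ if and only if $X$ has linear regressions. Under Assumptions 1 and 3, $A_{\mathcal F_b}=0$ if and only if the tilted law $\nu(dx)\propto\prod_jg_j(x_j)\,\mathbb P_X(dx)$ has linear regressions.

**Example 2.3.** Product laws and elliptical laws (Cambanis et al., 1981) have linear regressions. So do the first $d$ coordinates of a Dirichlet vector in $\mathbb R^{d+1}$, since $\mathbb E[X_j\mid X_{-j}]$ is then proportional to $1-\sum_{i\ne j}X_i$ before centering.

## 3 An exact characterization under Gaussian self-masking

A practitioner rarely knows the mechanism, and may want linearity to hold for a whole family of them. For Gaussian self-masking, the known examples are then essentially the only ones.

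**Theorem 3.1.** Suppose Assumption 1 holds and $X$ has a density. The following are equivalent.

1. $A_{\mathcal F_b}=0$ under every Gaussian self-masking mechanism.
2. There is a possibly empty set $J\subset[d]$ such that $X_J$ is Gaussian, and $X_J$ and the variables $X_j$, $j\notin J$, are mutually independent.

In particular, no non-Gaussian elliptical density has this property.

## 4 Main result: linearity forces elliptical moments up to order $2d-3$

Under Assumption 2 the only constraint is (1), and Example 2.3 suggests that it has many solutions. However, its non-elliptical examples all have special covariance matrices.

### 4.1 Generic covariance matrices

Define the *elliptical symmetrization* of $X$ by
$$X^\circ=\|\Sigma^{-1/2}X\|\;\Sigma^{1/2}U,$$
where $U$ is uniform on the unit sphere and independent of $X$. The vector $X$ is elliptical exactly when it has the law of $X^\circ$.

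**Theorem 4.1.** For every $d\ge4$ there is a proper algebraic subset $\mathcal V_d$ of the positive definite matrices with the following property. Let $X$ have linear regressions and covariance $\Sigma\notin\mathcal V_d$. If $r\le2d-3$ and $\mathbb E\|X\|^r<\infty$, then all joint moments of order $r$ of $X$ and $X^\circ$ coincide.

The set $\mathcal V_d$ is closed and Lebesgue-null. It is defined by the rank of explicit linear systems (Appendix B), so membership can be checked from $\Sigma$ alone. By Proposition 2.2, the theorem applies as soon as $A_{\mathcal F_b}=0$ for *one* response and *one* mechanism satisfying Assumptions 1 and 2. Under a single self-masking mechanism, it applies to the centered version of $\nu$.

**Corollary 4.2.** Suppose Assumptions 1 and 2 hold, $d\ge4$, $\Sigma\notin\mathcal V_d$, $\mathbb E\|X\|^{2d-3}<\infty$ and $A_{\mathcal F_b}=0$. For $t\ne0$, let $V_t=\langle t,X\rangle/\sqrt{t^\top\Sigma t}$.

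1. All the $V_t$ have the same moments up to order $2d-3$, and the odd ones among these vanish.
2. Every $V_t$ takes at least $d-1$ values.
3. If one covariate is Gaussian, then, with $\Phi$ the normal distribution function,
$$\sup_{t\ne0}\ \sup_{x\in\mathbb R}\big|\mathbb P(V_t\le x)-\Phi(x)\big|\lesssim d^{-1/2}.$$

### 4.2 Examples

**Example 1: Heterogeneous columns.** For generic $\Sigma$, a single skewed covariate rules out a linear Bayes predictor. So does a single binary covariate, or a pair of covariates with different kurtoses. This holds whatever the rest of the joint distribution is, given the moment condition.

**Example 2: Skewed designs.** At order three, there is a simple necessary condition on the exceptional covariances.

**Proposition 4.3.** Let $d\ge4$, and let $X$ have linear regressions and finite third moments, not all zero. Suppose all correlations, and all partial correlations given one variable, are nonzero. Then
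$$\Sigma_{ij}\Sigma_{kl}=\Sigma_{il}\Sigma_{kj}\quad\text{for all distinct }i,j,k,l.$$

These are the tetrad equations of one-factor analysis. The Dirichlet covariance, which is diagonal minus rank one, satisfies them.

### 4.3 Optimality aspects

**Theorem 4.4.** For every $d\ge3$ and every positive definite $\Sigma$, there is a centered vector $X$ with covariance $\Sigma$ and linear regressions such that:

1. its density is within a factor $2$ of the $\mathcal N(0,\Sigma)$ density;
2. any $d-2$ of its coordinates are jointly Gaussian;
3. its moments of order $2d-2$ are not all equal to those of $X^\circ$.

Thus $2d-2$ is exactly the first order at which non-elliptical behavior is generically possible. The restriction $d\ge4$ in Theorem 4.1 is also needed: in dimension three, every covariance matrix admits a skewed law with linear regressions (Appendix B.4).

## 5 A dimension-free lower bound on the approximation error

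Theorem 4.1 shows that $A_{\mathcal F_b}$ is positive but gives no size for it. Its proof also uses patterns with one missing value, which are exponentially rare when a fixed fraction of the entries is deleted. We now show that the error does not vanish in high dimension.

**Assumption 4 (Diffuse correlations).** The covariates have unit variance and, for some $K\ge1$ and $\eta>0$:

- (a) $K^{-1}I\preceq\Sigma\preceq KI$;
- (b) $\operatorname{Var}(X^\top BX)\le K\|B\|_F^2$ for every symmetric $B$;
- (c) $|\Sigma_{jl}|\le\eta$ for all $j\ne l$, and $\sum_{j\ne l}\Sigma_{jl}^2\ge1/K$ for all $l$.

Condition (c) says that each covariate is weakly correlated with many others, typically with $\eta$ of order $d^{-1/2}$. Condition (b) excludes a common random scale, which would allow non-Gaussian elliptical laws. We measure the non-normality of $X_j$ by
$$\Delta_j=\sup_{y\in\mathbb R}\;e^{-3K^2y^2}\,\big|\mathbb Ee^{\mathrm iyX_j}-e^{-y^2/2}\big|,$$
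which vanishes only if $X_j$ is Gaussian.

**Theorem 5.1.** Suppose Assumptions 1 and 4 hold, and entries are missing independently of $X$ and of each other with probability $\epsilon\in(0,1/2]$. Let $\beta$ be uniform on the unit sphere. There is $c>0$, depending only on $K$, such that
$$\epsilon\Big(\frac cd\sum_{j=1}^d\Delta_j^2-\eta^2\Big)\le\mathbb E_\beta\big[A_{\mathcal F_b}\big]\le\epsilon,\qquad\operatorname{Var}_\beta\big(A_{\mathcal F_b}\big)\le\frac{2K^2}d.$$

No genericity is required here. Fix $K$ and $\epsilon$, and let $d\to\infty$ with $\eta\to0$. If a fixed fraction of the $\Delta_j$ stay bounded below, then $A_{\mathcal F_b}$ is of order $\epsilon$ for most $\beta$. For comparison, $\epsilon$ is the average loss caused by replacing missing entries by zero in the true linear model. A constant share of that loss can be recovered by a nonlinear predictor, and by no element of $\mathcal F_b$.

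**Example 5.2.** Let $W$ be a symmetric orthogonal matrix with zero diagonal and other entries $\pm(d-1)^{-1/2}$. Normalized Paley conference matrices provide these for infinitely many $d$. Let $V$ have i.i.d. coordinates from a fixed standardized non-Gaussian law with finite fourth moment, and set $X=(2I+W)V/\sqrt5$.

Then $\Sigma=I+\frac45W$, and Assumption 4 holds with $K$ fixed and $\eta=(d-1)^{-1/2}$. Each $X_j$ converges in law to the non-Gaussian variable $(2V_1+N)/\sqrt5$, where $N$ is an independent standard normal. Hence $\mathbb E_\beta A_{\mathcal F_b}$ is of order $\epsilon$ for large $d$. The same holds for every joint law satisfying (b) with this covariance and these margins.

## 6 Conclusion

For generically correlated covariates, pattern-wise linearity is close to an assumption of ellipticity, and we have found exactly how many moments it controls. With diffuse correlations and non-Gaussian columns, pattern-by-pattern linear methods keep a bias that neither more data nor more variables removes. A full description of $\mathcal V_d$, and a version of Theorem 5.1 without condition (b), remain open.

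## References

- Arnold, B. C. and Wesołowski, J. (1997). Multivariate distributions with Gaussian conditional structure. In *Stochastic Processes and Functional Analysis*. Dekker.
- Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
- Barnes, L. and Dytso, A. (2025). Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation. arXiv:2511.16864.
- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B* 36.
- Bryc, W. (1995). *The Normal Distribution: Characterizations with Applications*. Springer.
- Bryc, W. (2001). Stationary random fields with linear regressions. *Ann. Probab.* 29.
- Bryc, W. and Plucińska, A. (1985). A characterization of infinite Gaussian sequences by conditional moments. *Sankhyā A* 47.
- Cambanis, S., Huang, S. and Simons, G. (1981). On the theory of elliptically contoured distributions. *J. Multivariate Anal.* 11.
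- Chalykh, O. and Veselov, A. (1990). Commutative rings of partial differential operators and Lie algebras. *Comm. Math. Phys.* 126.
- Eaton, M. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* 20.
- Feigin, M. and Veselov, A. (2002). Quasi-invariants of Coxeter groups and $m$-harmonic polynomials. *IMRN*.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley.
- Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.
- Hammersley, J. (1967). Harnesses. *Proc. Fifth Berkeley Symposium*, vol. III.
- Hardin, C. (1982). On the linearity of regression. *Z. Wahrsch. Verw. Gebiete* 61.
- Le Morvan, M., Prost, N., Josse, J., Scornet, E. and Varoquaux, G. (2020a). Linear predictor on linearly-generated data with missing values: non consistency and solutions. *AISTATS*.
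- Le Morvan, M., Josse, J., Moreau, T., Scornet, E. and Varoquaux, G. (2020b). NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*.
- Reinert, G. and Röllin, A. (2009). Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition. *Ann. Probab.* 37.
- Rubin, D. (1976). Inference and missing data. *Biometrika* 63.
- Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* 24.
- Tikhomirov, A. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 2.2

If $\mathbb E[X_j\mid X_{-j}]$ is affine, it equals the least-squares projection, which gives (1). Conversely, (1) implies $\mathbb E[\xi_j\mid X_S]=0$ for all $j\notin S$, that is,
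$$\Omega_{S^cS^c}\,\mathbb E[X_{S^c}\mid X_S]+\Omega_{S^cS}X_S=0.$$
Since $\Omega_{S^cS^c}$ is invertible, all regressions are linear.

Let $S=\mathrm{obs}(m)$. By Bayes' formula, the law of $X_{S^c}$ given $X_S$ and $M=m$ equals its law given $X_S$ alone, computed under $\mathbb P_X$ for Assumption 2 and under $\nu$ for Assumption 3. Linear regressions therefore imply $A_{\mathcal F_b}=0$.

Conversely, on $\{M=e_j\}$, the Bayes predictor is an affine function plus $\beta_j$ times the corresponding regression of $X_j$ on $X_{-j}$. The laws of $X_{-j}$ under $\mathbb P_X$, under $\nu$, and given $M=e_j$ have the same null sets. As $\beta_j\ne0$, $A_{\mathcal F_b}=0$ makes these $d$ regressions affine, and the first part applies after centering. ∎

### A.2 Proof of Theorem 3.1

If statement 2 holds, then $\nu$ is again a product of a Gaussian block and one-dimensional laws. It has linear regressions, so statement 1 holds. We now assume statement 1.

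**Step 1: Tilted means are affine.** Fix $j$, and let $\mu_z$ be the law of $X_j$ given $X_{-j}=z$. For $\theta\in\mathbb R$ and $\lambda>0$, set
$$L(\theta,\lambda,z)=\int e^{\theta x-\lambda x^2/2}\mu_z(dx),\qquad h=\partial_\theta\log L.$$
By Proposition 2.2, for each $(\theta,\lambda)$ the function $h$ is almost surely affine in $z$. Choose a set $\mathcal Z$ of full probability on which $\mu_z$ has a density and $h$ is affine for all rational $(\theta,\lambda)$.

The set $\mathcal Z$ has positive Lebesgue measure, so it contains $d$ affinely independent points. Interpolating at these points and using continuity in $(\theta,\lambda)$ gives
$$h=h_0(\theta,\lambda)+\langle h_1(\theta,\lambda),z\rangle$$
for all $(\theta,\lambda)$ and $z\in\mathcal Z$, with $h_0,h_1$ smooth.

**Step 2: A dichotomy.** From $\partial_\lambda L=-\frac12\partial_\theta^2L$ we obtain Burgers' equation
$$\partial_\lambda h=-\tfrac12\partial_\theta^2h-h\,\partial_\theta h.$$
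This is a polynomial identity in $z$ on $\mathcal Z$, hence everywhere. Its quadratic part says $\partial_\theta\langle h_1,z\rangle^2=0$ for every $z$. By continuity, $h_1$ does not depend on $\theta$. The linear part then reads $\partial_\lambda h_1=-(\partial_\theta h_0)\,h_1$. Take $\lambda=1$.

- If $h_1=0$, the normalized measures $e^{-x^2/2}\mu_z(dx)$ all have the same Laplace transform. So $X_j$ is independent of $X_{-j}$.
- If $h_1\ne0$, then $\partial_\theta h_0$ is constant in $\theta$. These measures are then Gaussian, with affine mean and constant variance. Since $\mu_z$ is a probability measure with a density, it has the same form.

**Step 3: Conclusion.** Let $J$ be the set of indices of the second kind. Removing the other indices one at a time gives the required independence, so $\Omega$ is block diagonal.

It remains to identify $X_J$, which follows an auto-normal model (Besag, 1974). Let $\varphi$ be the characteristic function of $X$. For $j\in J$, Gaussian integration by parts given $X_{-j}$ yields $\mathbb E[\xi_je^{\mathrm i\langle t,X\rangle}]=\mathrm it_j\varphi(t)$. For $t$ supported on $J$ this means $\nabla_J\varphi=-\Sigma_{JJ}t_J\,\varphi$, so $X_J$ is Gaussian. ∎

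## B Proofs of the main result from Section 4

### B.1 Intermediate results

We work with polynomials in $t\in\mathbb R^d$, and put
$$u=\Sigma t,\qquad w=\tfrac12t^\top\Sigma t,\qquad D_j=\sum_i\Omega_{ji}\partial_i.$$
Thus $\partial_jw=u_j$, $D_jw=t_j$ and $D_ju_l=\mathbf 1_{j=l}$. Define
$$Q_r(\Sigma)=\{f\text{ homogeneous of degree }r:\ D_jf=0\text{ on }\{t_j=0\}\text{ for all }j\}.$$
If $X$ satisfies (1) and $\mathbb E\|X\|^r<\infty$, then $f(t)=\mathbb E\langle t,X\rangle^r$ belongs to $Q_r(\Sigma)$, because $D_jf=r\,\mathbb E[\xi_j\langle t,X\rangle^{r-1}]$.

The same conditions define the quasi-invariants of multiplicity one of a hyperplane arrangement, studied for reflection groups by Chalykh and Veselov (1990) and Feigin and Veselov (2002). We use no result from that theory.

Call $Q_r$ *trivial* if it equals $\mathbb Rw^{r/2}$ for $r$ even, or $\{0\}$ for $r$ odd. Since $wQ_r\subset Q_{r+2}$, triviality of $Q_{r+2}$ implies that of $Q_r$. Triviality is invariant under rescaling of the coordinates. We therefore take $\Sigma$ with unit diagonal in B.1 and B.2, and write $\rho_{kl}=\Sigma_{kl}$.

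**Lemma B.1.** If all $\rho_{kl}\ne0$, then $Q_0,Q_1,Q_2$ are trivial.

*Proof.* Degree zero is clear. If $f=\langle v,t\rangle\in Q_1$, then $\Omega v=0$. If $f=\frac12t^\top Bt\in Q_2$ with $B$ symmetric, then $\Lambda=\Omega B$ is diagonal. Symmetry of $B=\Sigma\Lambda$ gives $\rho_{kl}(\Lambda_{kk}-\Lambda_{ll})=0$, so $B$ is a multiple of $\Sigma$. ∎

Let $\Sigma^{|l}=(\Omega_{-l,-l})^{-1}$ be the partial covariance given coordinate $l$, with entries $\rho_{ij}-\rho_{il}\rho_{jl}$. Its quadratic form is
$$w^{|l}=\tfrac12t_{-l}^\top\Sigma^{|l}t_{-l}=w-\tfrac12u_l^2.$$

**Lemma B.2.** Every $f\in Q_r(\Sigma)$ can be written
$$f=\sum_{k=0}^ru_l^{r-k}f_k(t_{-l}),\qquad f_k\in Q_k(\Sigma^{|l}).\tag{2}$$
If $Q_k(\Sigma^{|l})$ is trivial for all $k\le r-p$, then $\partial_l^pf$ is a polynomial in $u_l$ and $w$.

*Proof.* Expand $f$ in the coordinates $(u_l,t_{-l})$. For $j\ne l$, the operator $D_j$ annihilates $u_l$ and acts on functions of $t_{-l}$ as $\sum_{i\ne l}\Omega_{ji}\partial_i$. This proves (2). Only the terms with $k\le r-p$ survive in $\partial_l^pf$, and for these, $f_k$ is a polynomial in $w^{|l}$. ∎

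**Lemma B.3.** Let $d\ge3$, and suppose all correlations and all partial correlations given one variable are nonzero. If $g\in Q_3(\Sigma)$, then $\partial_jg=a_ju_j^2+b_jw$, where
$$b_k=2\rho_{jk}a_j\quad\text{for all }j\ne k.\tag{3}$$
Moreover, let $C$ be a $3\times3$ covariance matrix with the same nonvanishing property and arbitrary diagonal. For $g\in Q_3(C)$ there is $\mu$, nonzero unless $g=0$, such that the coefficient of $t_j^3$ in $g$ is $\mu v_j(C)$, where
$$v_j(C)=C_{jj}(C_{jj}C_{ik}+C_{ij}C_{jk}),\qquad\{i,j,k\}=[3].$$

*Proof.* The form of $\partial_jg$ follows from Lemmas B.1 and B.2. Then $\partial_k\partial_jg=2\rho_{jk}a_ju_j+b_ju_k$, and symmetry in $j,k$ gives (3).

In dimension three, (3) gives $a_j=\mu\rho_{ik}$ and $b_j=2\mu\rho_{ij}\rho_{jk}$ for a common $\mu$. Hence $3g(e_j)=a_j+b_j/2=\mu(\rho_{ik}+\rho_{ij}\rho_{jk})$. Rescaling the coordinates, and multiplying $\mu$ by a positive constant, gives the formula for general $C$. ∎

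### B.2 Proof of Theorem 4.1

Define $\mathcal V_d$ as the set of $\Sigma$ for which $Q_r(\Sigma)$ is nontrivial for some $r\le2d-3$. Each $Q_r$ is the kernel of a matrix whose entries are linear in $\Omega$. So $\mathcal V_d$ is defined by the vanishing of minors, and is algebraic.

If $\Sigma\notin\mathcal V_d$, the polynomial $\mathbb E\langle t,\Sigma^{-1/2}X\rangle^r$ is rotation invariant. It thus equals its average over rotations, which is $\mathbb E\langle t,\Sigma^{-1/2}X^\circ\rangle^r$.

It remains to prove that $\mathcal V_d$ is null. We argue by induction on $d$, and only need to treat $r=2d-4$ and $r=2d-3$. Discarding a null set, we assume that all correlations and partial correlations are nonzero. We use repeatedly that a nonzero rational function vanishes only on a null set.

**Step 1: $d=4$, $r=4$.** Let $f\in Q_4$. By Lemmas B.1 and B.2, $\partial_l^2f=a_lu_l^2+b_lw$. Computing $\partial_k^2\partial_l^2f$ in both orders gives
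$$2\rho_{kl}^2(a_l-a_k)+(b_l-b_k)=0.$$
These are six equations in the six differences $a_l-a_1$ and $b_l-b_1$. Their determinant is not identically zero. Indeed, if $\rho_{12}=\rho_{23}=\rho_{34}=0$ and the other correlations are nonzero, they force first $b$ and then $a$ to be constant. So $a$ and $b$ are constant for almost every $\Sigma$.

Since $\partial_l^2(w^2/2)=u_l^2+w$, subtracting a multiple of $w^2$ from $f$ leaves $\partial_l^2f=c\,w^{|l}$, with the same $c$ for all $l$. Differentiate the identity $D_jf|_{t_j=0}=0$ once in each of the other three variables:
$$\partial_1\partial_2\partial_3\partial_4f+c\,\Theta_j=0,\qquad\Theta_j=\frac1{\Omega_{jj}}\sum_{l\ne j}\Omega_{jl}\Sigma^{|l}_{ik},\tag{4}$$
where $\{i,k\}=[4]\setminus\{j,l\}$.

If $\rho_{14}=\rho_{24}=\rho_{34}=\rho$ is small and the other correlations vanish, then $\Theta_4=0$ and $\Theta_1=3\rho^3/(1-2\rho^2)$. Hence $\Theta_1\ne\Theta_4$ almost everywhere, which forces $c=0$. Then $f$ is a multiple of $t_1t_2t_3t_4$, and (4) gives $f=0$.

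**Step 2: $d=4$, $r=5$.** Let $f\in Q_5$. For each $l$, expansion (2) reads
$$f=a_lu_l^5+2b_lu_l^3w^{|l}+u_l^2g_l+(\text{terms of degree at most one in }t_l),$$
with $g_l\in Q_3(\Sigma^{|l})$. Let $\mu_l$ be the constant attached to $g_l$ by Lemma B.3. Compute the coefficient of $t_l^2t_j^3$ from the expansions at $j$ and at $l$. With $\rho=\rho_{jl}$,
$$10\rho^2a_j+(1-\rho^2)b_j=10\rho^3a_l+3\rho(1-\rho^2)b_l+\mu_lv_j(\Sigma^{|l}).\tag{5}$$
These are twelve equations in the twelve unknowns $(a,b,\mu)$. We show that their determinant, a polynomial in the correlations, is not identically zero.

Identify $[4]$ with the group $(\mathbb Z/2)^2$. Let $\alpha$ take the values $1,2,3$ on its nonzero elements, and set $\rho_{jl}=\delta\,\alpha(j+l)$. For distinct $i,j,k,l$ we have $i+k=j+l$, so
$$v_j(\Sigma^{|l})=\delta\,\alpha(j+l)+O(\delta^2).$$
Substitute $b=\delta^2b'$ and $\mu=\delta\mu'$, divide (5) by $\delta^2$, and let $\delta\to0$. The limiting system is
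$$10\alpha(s)^2a_j-\alpha(s)\mu'_{j+s}+b'_j=0\qquad(s\ne0).$$
Take the Fourier transform in $j$. For each character $\chi$, the polynomial
$$10\hat a(\chi)x^2-\hat\mu'(\chi)x+\hat b'(\chi)$$
vanishes at the three distinct points $x=\chi(s)\alpha(s)$, so it is zero. The limiting system is therefore invertible, and so is (5) for small $\delta\neq0$.

For almost every $\Sigma$, we conclude that $a=b=\mu=0$. Then $f$ has degree at most one in each of its four variables. Being homogeneous of degree five, it is zero. Thus $\mathcal V_4$ is null.

**Step 3: Induction.** Let $d\ge5$ and suppose $\mathcal V_{d-1}$ is null. Since $(\Sigma^{|l})^{-1}$ is a submatrix of $\Omega$, Fubini's theorem lets us assume that $\Sigma^{|l}\notin\mathcal V_{d-1}$ for all $l$. Then $Q_k(\Sigma^{|l})$ is trivial for $k\le2d-5$. We may also assume that, for each $l$, the numbers $\rho_{kl}^2$, $k\ne l$, are not all equal.

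For $k\ne l$, the polynomials $x=u_l$, $y=u_k$ and $w$ are algebraically independent, so we treat them as free variables. For a function $\phi(x,w)$, primes denote derivatives in the first argument and dots derivatives in the second.

*Degree $r=2d-4$.* Let $f\in Q_r$. By Lemma B.2, $\partial_lf=\phi_l(u_l,w)$, and $\phi_l$ is odd in its first argument because $r-1$ is odd. Equality of mixed derivatives gives
$$\rho_{kl}\phi_l'(x,w)+y\,\dot\phi_l(x,w)=\rho_{kl}\phi_k'(y,w)+x\,\dot\phi_k(y,w).$$
At $y=0$ we have $\dot\phi_k(0,w)=0$, hence $\phi_l'(x,w)=\phi_k'(0,w)$. Therefore $\phi_l=c\,x\,w^{r/2-1}$, with $c$ independent of $l$. This says $\nabla f=c\,w^{r/2-1}\nabla w$, so $f\in\mathbb Rw^{r/2}$.

*Degree $r=2d-3$.* Let $f\in Q_r$. By Lemma B.2, $\partial_l^2f=\phi_l(u_l,w)$, where
$$\phi_l=\sum_{p\text{ odd}}c_{l,p}\,x^pw^{(n-p)/2},\qquad n=2d-5\ge5.$$
The chain rule gives
$$\partial_k^2\partial_l^2f=\big(\rho_{kl}^2\phi_l''+\dot\phi_l\big)+2\rho_{kl}\,y\,\dot\phi_l'+y^2\ddot\phi_l,\tag{6}$$
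with all functions evaluated at $(x,w)$. This has degree at most two in $y$. By symmetry in $k,l$, it also has degree at most two in $x$.

In particular, $\rho_{kl}^2\phi_l''+\dot\phi_l$ has degree at most two in $x$. Using two different values of $\rho_{kl}^2$, the same holds for $\phi_l''$ and $\dot\phi_l$ separately. The first fact gives $c_{l,p}=0$ for $p\ge5$. The second gives $c_{l,3}=0$, since $n>3$. So every $\phi_l$ is linear in its first argument.

Exchanging $k$ and $l$ in (6), we now see that (6) has degree at most one in $y$. Hence $\ddot\phi_l=0$. Since $(n-1)/2\ge2$, this gives $c_{l,1}=0$. Thus $\partial_l^2f=0$ for all $l$, and $f=0$ because its degree $2d-3$ exceeds $d$. ∎

### B.3 Proofs of Corollary 4.2 and Proposition 4.3

*Corollary 4.2.* The variable $V_t$ has the moments of $V^\circ=\|\Sigma^{-1/2}X\|\,U_1$ up to order $2d-3$. This proves the first claim.

If $V_t$ took at most $d-2$ values, some nonzero polynomial $P$ of degree at most $d-2$ would satisfy $\mathbb EP(V^\circ)^2=\mathbb EP(V_t)^2=0$. This is impossible, because $V^\circ$ has unit variance and no atom outside $0$.

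For the last claim, let $k=d-2$. Every $V_t$ has Gaussian moments up to order $2k$, so Taylor's formula gives
$$\big|\mathbb Ee^{\mathrm isV_t}-e^{-s^2/2}\big|\le2\,(s^2/2)^k/k!.$$
For every $T>0$, Esseen's inequality (Feller, 1971, XVI.3) bounds the Kolmogorov distance by
$$\frac1\pi\int_{-T}^T\big|\mathbb Ee^{\mathrm isV_t}-e^{-s^2/2}\big|\,\frac{ds}{|s|}+\frac{24}{\pi\sqrt{2\pi}\,T}.$$
With $T=\sqrt{k/e}$ and $k!\ge(k/e)^k$, this is $\lesssim2^{-k}+k^{-1/2}$. ∎

*Proposition 4.3.* Rescale to unit variances and apply (3) to $g=\mathbb E\langle t,X\rangle^3\ne0$. If one $a_j$ vanished, (3) would make all the $a_k$ and $b_k$ vanish. So $\rho_{ij}=b_j/(2a_i)$ for all $i\ne j$, which gives the tetrad equations. ∎

### B.4 Proof of Theorem 4.4

**Step 1: Realizing a polynomial.** Let $F\in Q_r(\Sigma)$ with $r\ge3$. Choose a smooth, compactly supported function $\psi$ that depends only on $x^\top\Omega x$ and has integral one. Let $p_0$ be the $\mathcal N(0,\Sigma)$ density. For small $\delta>0$,
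$$p=p_0+\delta\,F(\partial)\psi$$
is a density between $p_0/2$ and $2p_0$. Its characteristic function is
$$\varphi=e^{-w}+\delta(-\mathrm i)^rF\hat\psi,\qquad\hat\psi(t)=\int e^{\mathrm i\langle t,x\rangle}\psi(x)\,dx.\tag{7}$$
The smooth function $\hat\psi$ depends only on $w$, so $D_j\hat\psi=0$ on $\{t_j=0\}$. By the product rule, the same holds for $\varphi$. Thus $\mathbb E[\xi_je^{\mathrm i\langle t,X\rangle}]=0$ whenever $t_j=0$, which is (1).

By (7), the moments of order less than $r$ are Gaussian, and $\mathbb E\langle t,X\rangle^r$ differs from its Gaussian value by a nonzero multiple of $F$.

**Step 2: Choice of the polynomial.** Take
$$F(t)=\sum_j\Omega_{jj}\prod_{i\ne j}t_i^2\;-\;2\sum_{j<k}\Omega_{jk}\,t_jt_k\prod_{i\ne j,k}t_i^2.$$
With $\Pi_l=\prod_{i\ne l}t_i^2$, we have
$$F=\Omega_{ll}\Pi_l-t_l\sum_{k\ne l}\Omega_{lk}\partial_k\Pi_l+(\text{a multiple of }t_l^2).$$
Hence $D_lF=0$ on $\{t_l=0\}$, and $F\in Q_{2d-2}(\Sigma)$.

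The polynomial $F$ is nonzero, and it vanishes whenever two coordinates of $t$ do. By (7), all $(d-2)$-dimensional margins are Gaussian. Also $F(e_1)=0$, so $F\notin\mathbb Rw^{d-1}$, which gives the third claim. ∎

When $d=3$, the space $Q_3$ is defined by nine linear equations on ten coefficients, so it is never zero. Step 1 then gives the skewed laws announced in Section 4.3.

## C Proofs for Section 5

Throughout, $C$ denotes constants depending only on $K$.

### C.1 An approximate Stein identity

Equation (1) says that resampling one coordinate has a linear drift. This is the linearity condition of the method of exchangeable pairs (see Reinert and Röllin, 2009). We use an approximate version of it through a differential equation for characteristic functions, in the manner of Tikhomirov (1980). Put $R_j=\mathbb E[\xi_j\mid X_{-j}]$.

**Lemma C.1.** Suppose $X$ has unit variances and satisfies Assumption 4(a,b). For all $v,t\in\mathbb R^d$,
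$$\Big|\mathbb E\big[(\langle v,\xi\rangle-\mathrm i\langle v,t\rangle)\,e^{\mathrm i\langle t,X\rangle}\big]\Big|\le\|\langle v,R\rangle\|_2+\sum_j|v_jt_j|\,\|R_j\|_2+C\Big(\sum_jv_j^2t_j^2\Big)^{1/2}+C\sum_j|v_j|t_j^2.$$

*Proof.* Let $\zeta_j=\xi_j/\Omega_{jj}$. We have $1\le\Omega_{jj}\le K$, $\mathbb E\xi_j\zeta_j=1$ and $\|\zeta_j\|_2\le1$. Condition (b) gives $\mathbb E\xi_j^4\le C$.

The variable $\langle t,X\rangle-t_j\zeta_j$ is a function of $X_{-j}$, and $\xi_j-R_j$ is centered given $X_{-j}$. Therefore
$$\mathbb E\big[(\xi_j-R_j)e^{\mathrm i\langle t,X\rangle}\big]=\mathbb E\big[(\xi_j-R_j)(1-e^{-\mathrm it_j\zeta_j})e^{\mathrm i\langle t,X\rangle}\big].$$
Replacing $(\xi_j-R_j)(1-e^{-\mathrm it_j\zeta_j})$ by $\mathrm it_j\xi_j\zeta_j$ changes the right side by at most
$$\tfrac12t_j^2\,\mathbb E\big[|\xi_j|\zeta_j^2\big]+|t_j|\,\mathbb E|R_j\zeta_j|\le Ct_j^2+|t_j|\,\|R_j\|_2.$$
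Multiply by $v_j$ and sum over $j$. The quadratic form $\sum_jv_jt_j\xi_j\zeta_j$ has mean $\langle v,t\rangle$ and matrix $\Omega\operatorname{diag}(v_jt_j/\Omega_{jj})\,\Omega$. By (a) and (b), its variance is at most $C\sum_jv_j^2t_j^2$. Replacing it by its mean completes the proof. ∎

**Lemma C.2.** Suppose in addition that $|\Sigma_{jl}|\le\eta$ for $j\ne l$, and let $a_l=\sum_{j\ne l}\Sigma_{jl}^2$. Then
$$\sum_{l:\,a_l\ge1/(4K)}\Delta_l^2\le C\Big(d\eta^2+\sum_j\|R_j\|_2^2\Big).$$

*Proof.* Let $\Gamma=\mathbb E[RR^\top]$ and
$$\delta_l^2=\eta^2+(\Sigma^2\Gamma\Sigma^2)_{ll}+(\Sigma\Gamma\Sigma)_{ll}+\sum_j\Sigma_{jl}^2\Gamma_{jj}.$$
By (a), $\sum_l\delta_l^2\le d\eta^2+3K^4\operatorname{tr}\Gamma$. It suffices to show that $\Delta_l\le C\delta_l$ whenever $a=a_l\ge1/(4K)$.

**Step 1: Two linear statistics.** Let $b=\Sigma e_l-e_l$. Then $b_l=0$, $\max_j|b_j|\le\eta$ and $\|b\|^2=a\le K^2$. Define
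$$H=\langle b,X\rangle,\qquad G=H-aX_l.$$
Since $\operatorname{Cov}(H,X_l)=a$, the variables $G$ and $X_l$ are uncorrelated. With $\tau=\operatorname{Var}G$, we get $\operatorname{Var}H=a^2+\tau\le Ka$.

Apply Lemma C.1 with each of the choices
$$v=\Sigma b,\quad t=sb;\qquad\qquad v=\Sigma(b-ae_l),\quad t=ye_l+s(b-ae_l).$$
In the first, $\langle v,\xi\rangle=H$, $\langle v,t\rangle=s(a^2+\tau)$ and $t_l=0$. In the second, $\langle v,\xi\rangle=G$, $\langle v,t\rangle=s\tau$ and $v_l=0$. In both cases the index $l$ contributes nothing to the three sums in the lemma, and $t_j=s\Sigma_{jl}$ for $j\ne l$.

Moreover, $v$ is a combination of $\Sigma^2e_l$ and $\Sigma e_l$ with coefficients bounded by $C$. So $\|v\|\le C$ and $\|\langle v,R\rangle\|_2\le C\delta_l$. By Cauchy–Schwarz, the bound in the lemma is at most $C\delta_l(1+s^2)$, uniformly in $y$.

**Step 2: Integration.** Let $\gamma\ge0$. If $|\psi'(s)+\gamma s\psi(s)|\le\kappa(1+s^2)$ for all $s$, integrating the derivative of $e^{\gamma s^2/2}\psi(s)$ gives
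$$|\psi(s)-\psi(0)e^{-\gamma s^2/2}|\le\kappa(|s|+|s|^3).$$
Apply this to $s\mapsto\mathbb Ee^{\mathrm isH}$ and, for fixed $y$, to $s\mapsto\mathbb Ee^{\mathrm i(yX_l+sG)}$. Both
$$\big|\mathbb Ee^{\mathrm isH}-e^{-(a^2+\tau)s^2/2}\big|\qquad\text{and}\qquad\big|\mathbb Ee^{\mathrm i(yX_l+sG)}-e^{-\tau s^2/2}\,\mathbb Ee^{\mathrm iyX_l}\big|$$
are then at most $C\delta_l(|s|+|s|^3)$.

**Step 3: Comparison.** Choose $s=y/a$, so that $yX_l+sG=sH$. Then $|s|\le4K|y|$ and $\tau s^2/2\le2K^2y^2$. The two bounds give
$$\big|\mathbb Ee^{\mathrm iyX_l}-e^{-y^2/2}\big|\le C\delta_l(|y|+|y|^3)\,e^{2K^2y^2},$$
and hence $\Delta_l\le C\delta_l$. ∎

### C.2 Proof of Theorem 5.1

**Step 1: Expression of the error.** For a fixed set $S$ and $j\notin S$, let
$$N_j^S=\mathbb E[X_j\mid X_S]-\Sigma_{jS}\Sigma_{SS}^{-1}X_S.$$
This variable is orthogonal to all affine functions of $X_S$. Taking for $S$ the random set of observed indices, we obtain
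$$A_{\mathcal F_b}=\mathbb E_S\Big\|\sum_{j\notin S}\beta_jN_j^S\Big\|_2^2,\qquad\mathbb E_\beta A_{\mathcal F_b}=\frac1d\,\mathbb E_S\sum_{j\notin S}\|N_j^S\|_2^2.$$
Since $\|N_j^S\|_2\le1$, the upper bound follows.

Also, $A_{\mathcal F_b}=\beta^\top B\beta$ for a matrix with $0\preceq B\preceq\Sigma$. On the unit sphere, this quadratic form has variance at most $2\operatorname{tr}(B^2)/(d(d+2))\le2K^2/d$.

Finally, the change of variable $T=S\cup\{j\}$ gives
$$\mathbb E_\beta A_{\mathcal F_b}=\frac{\epsilon}{(1-\epsilon)d}\;\mathbb E_T\sum_{j\in T}\big\|N_j^{T\setminus\{j\}}\big\|_2^2,\tag{8}$$
where $T$ has the same law as $S$.

**Step 2: Lower bound.** The subvector $X_T$ inherits conditions (a) and (b), and the bound $\eta$ on correlations. For this subvector, $R_j=(\Sigma_{TT}^{-1})_{jj}\,N_j^{T\setminus\{j\}}$, and the factor is at most $K$. With $a_l(T)=\sum_{j\in T\setminus\{l\}}\Sigma_{jl}^2$, Lemma C.2 gives
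$$\sum_{l\in T}\Delta_l^2\,\mathbf 1_{a_l(T)\ge1/(4K)}\le C\Big(d\eta^2+\sum_{j\in T}\big\|N_j^{T\setminus\{j\}}\big\|_2^2\Big).\tag{9}$$

The variable $a_l(T)$ lies in $[0,a_l]$ and has mean at least $a_l/2$. With probability at least $1/3$, it is therefore at least $a_l/4\ge1/(4K)$. It is also independent of the event $\{l\in T\}$, which has probability at least $1/2$.

The expectation of the left side of (9) is thus at least $\frac16\sum_l\Delta_l^2$. Combining this with (8),
$$\mathbb E_\beta A_{\mathcal F_b}\ge\epsilon\Big(\frac1{6Cd}\sum_{l=1}^d\Delta_l^2-\eta^2\Big).\qquad∎$$
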